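# THE CRITICAL TREND FOR DISTINGUISHING A CYCLIC SELF-EXCITING PROCESS FROM POISSON PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** One realization of a subcritical self-exciting process with a smooth kernel is observed in an expanding window. Its background rate is a Lipschitz periodic function plus a trend $at^b$, with $a>0$ and $0<b\le1$. We ask whether it can be distinguished from all Poisson processes. If the spectrum associated with the kernel falls below the Poisson level somewhere, it can, for every $b$. Suppose instead that the spectrum exceeds this level by at least a multiple of $(1+\omega^2)^{-1}$, as it does for the Omori kernel. Then a linear trend makes the law absolutely continuous with respect to a mixture of Poisson laws, so no consistent test exists. For non-exponential kernels of this second kind we find the exact threshold, except in boundary cases where an explicit eigenvalue vanishes. A consistent test exists if and only if $b\le b^*$, where $b^*$ is computed from the kernel and is one of $1/7,\,1/8,\,1/11,\,1/12,\dots$

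*Mathematics Subject Classification:* 60G55, 62M07, 62G20.

*Key words and Phrases:* cyclic Poisson process, linear trend, Hawkes process, Cox process, single realization.

## 1. INTRODUCTION

Let $N$ be a point process on $[0,\infty)$ with law $\mathbf P$ and conditional intensity

$$\lambda(t)=\nu(t)+\int_{[0,t)}g(t-s)N(ds),\qquad \nu(t)=\lambda_c(t)+at^b. \tag{1}$$

Throughout, $\lambda_c\ge0$ is periodic and Lipschitz, $a>0$ and $0<b\le1$. For $g=0$ and $b=1$ this is a cyclic Poisson process with linear trend. Mangku, Siswadi and Budiarti [11], extending Helmers and Mangku [6], showed that its cyclic component can be estimated from one realization observed on $[0,n]$, as $n\to\infty$.

That theory takes the Poisson assumption as given. In applications such as seismology, the competing explanation of the data is self-excitation, $g\ne0$ (see [12]). A poor fit of the model of [11] does not decide between the two, because the process might be Poisson with a less regular intensity. We therefore ask when one realization can refute the Poisson assumption itself.

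Write $\Pi_\mu$ for the Poisson law with locally integrable intensity $\mu$. We call $\mathbf P$ *distinguishable* if there are events $A_n$, determined by $N$ on $[0,n]$, with

$$\mathbf P(A_n)\to1,\qquad \sup_\mu\Pi_\mu(A_n)\to0 .$$

The events may depend on $\mathbf P$. We call $\mathbf P$ *hidden* if, on the whole half-line, it is absolutely continuous with respect to a mixture of laws $\Pi_\mu$ with $\mu(t)\le C(1+t^b)$. If $\mathbf P$ is hidden and $\Pi_\mu(A_n)\to0$ for each such $\mu$, then $\mathbf P(A_n)\to0$. In particular, an estimator of $\int g$ that is consistent at every Poisson law also tends to zero under $\mathbf P$.

The difficulty of separating clustering from heterogeneity goes back at least to Bartlett [2]. Hawkes [4] exhibited a self-exciting process with the second-order properties of a Poisson mixture, or Cox process. For recent work on such ambiguities and on higher moments, see [7] and [8]. The closest earlier result is [14]: a stationary linear Hawkes process with a continuous nonzero kernel is a Cox process exactly when the kernel is exponential. That theorem concerns equality of stationary laws. With a trend, what matters is how quickly the distance to the Cox laws decreases as the intensity grows.

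We show that a linear trend, however small its slope, hides a large class of non-exponential kernels. We also determine the power of $t$ at which this begins, apart from the boundary cases described in Section 2. At the critical power a test still exists, with error probabilities $O(1/\ln n)$. It rests on the same harmonic sum as the estimator of [11].

## 2. Construction of the critical exponent and results

We assume that the kernel satisfies the following conditions:

- (G1) $g\ge0$ and $\int g<1$;
- (G2) $g$ is infinitely differentiable on $[0,\infty)$ and all its derivatives are integrable;
- (G3) $g(0)>0$.

Kernels and their derivatives are extended by zero to the negative half-line. Put

$$\alpha=g(0),\qquad \beta=-\frac{g'(0)}{g(0)},\qquad \hat g(\omega)=\int e^{-i\omega t}g(t)dt,\qquad S(\omega)=1-|1-\hat g(\omega)|^2 .$$

The spectrum of the stationary process with kernel $g$ is $1/(1-S)$ times the Poisson spectrum [4]. The main case is

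$$S(\omega)\ge c\,(1+\omega^2)^{-1}\quad\text{for some }c>0\text{ and all }\omega. \tag{S}$$

Under (S) there is a kernel $\rho$ satisfying (G2) with

$$\rho*g=g'+\beta g,\qquad \hat\rho(\omega)=i\omega+\beta-\alpha/\hat g(\omega). \tag{2}$$

Indeed, $\operatorname{Re}\hat g>0$, so the Laplace transform of $g$ has no zero in the closed right half-plane. Put $g_1=g'+\beta g$. By the Paley–Wiener theorem [3, Chapter 2], the equation $\alpha\rho+(g+g')*\rho=g_1+g_1'$ has an integrable solution. Since $g_1(0)=0$, it satisfies (2), and differentiating the equation gives (G2). We set $\hat\rho(\infty)=0$.

Let

$$f(z)=(\alpha+\beta z)\ln(1+z),\qquad m_p=f^{(p)}(0),\qquad e_p=(-1)^{p-1}(p-1)! .$$

For $v\in\mathbb C^k$ and $\omega\in\mathbb R\cup\{\infty\}$ define the Hermitian form

$$Q_\omega(v)=\sum_{p,q=1}^km_{p+q}v_p\bar v_q-2\operatorname{Re}\Big(\hat\rho(\omega)\,\bar v_1\sum_{p=1}^ke_pv_p\Big). \tag{3}$$

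In terms of the polynomial $P(r)=\sum_pv_p(-r)^{p-1}$, it equals

$$\int_0^\infty|P|^2\big(\beta+(\beta-\alpha)r\big)e^{-r}dr-2\operatorname{Re}\Big(\hat\rho(\omega)\overline{P(0)}\int_0^\infty Pe^{-r}dr\Big). \tag{4}$$

For $k=1$ we have $Q_\omega(1)=\alpha S(\omega)/|\hat g(\omega)|^2$, which is bounded away from zero under (S). Let $k(g)\ge2$ be the least $k$ for which some $Q_\omega$ is not positive definite on $\mathbb C^k$.

The reason for this construction is as follows. If $N$ were a Cox process, its moments would determine the joint spectrum of the first $k$ power variations of its random intensity. At high intensity this spectrum is $Q_\omega$, up to a change of coordinates, and so it could not be negative. The condition on $Q_\infty$ alone is a moment matrix condition, of the kind familiar for mixtures [10]. This interpretation is not used in the proofs.

Put $\psi=\sum_{j\ge1}g^{*j}$ and $\ell=\mathbf E\lambda=\nu+\psi*\nu$. Then $\psi$ satisfies (G2), $\psi(0)=\alpha$ and $\psi'(0)=-\alpha(\beta-\alpha)$. On $[1,\infty)$ the function $\ell$ is Lipschitz and $\ell(t)\asymp t^b$.

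By Hawkes and Oakes [5], $N$ is a superposition of independent clusters $\mathcal C_s$, started at the points $s$ of a Poisson process with intensity $\nu$. The cluster size $|\mathcal C_s|$ has all moments. We record some standard consequences.

**Lemma 1.** *Suppose that (G1) holds and that the background is any function $0\le\nu\le\sigma$, with $\sigma$ nondecreasing. For $h\ge0$ and integers $p\ge1$, $q\ge0$,*

$$\int\nu(s)\,\mathbf E\Big[|\mathcal C_s|^q\Big(\int h\,d\mathcal C_s\Big)^p\Big]ds\le C_{p,q}\int h^p\sigma\,dt. \tag{5}$$

*The $p$-th cumulant of $\int h\,dN$ is the left side with $q=0$. For square integrable $T(N)$, with $\mathcal C_s$ independent of $N$,*

$$\operatorname{Var}T(N)\le\int\nu(s)\,\mathbf E|T(N+\mathcal C_s)-T(N)|^2ds. \tag{6}$$

Inequality (5) follows from $(\int h\,d\mathcal C)^p\le|\mathcal C|^{p-1}\int h^pd\mathcal C$ and translation invariance. The other statements are Campbell's formula and the Poincaré inequality for the Poisson process of clusters (see [9]).

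**Theorem 1.** *Suppose that (G1)–(G3) and (S) hold. Let $k\ge2$, and let every $Q_\omega$, $\omega\in\mathbb R\cup\{\infty\}$, be positive definite on $\mathbb C^{k-1}$. Then $\mathbf P$ is hidden in each of the following cases:*

*(i) $b>1/(4k-1)$;*

*(ii) $b>1/(4k)$, and $Q_\infty$ is positive definite on $\mathbb C^k$.*

**Theorem 2.** *Suppose that (G1)–(G3) hold. Then $\mathbf P$ is distinguishable in each of the following cases:*

*(i) (S) holds, $Q_\infty$ takes a negative value on $\mathbb C^k$, and $b\le1/(4k-1)$;*

*(ii) (S) holds, some $Q_\omega$ takes a negative value on $\mathbb C^k$, and $b\le1/(4k)$;*

*(iii) $S(\omega)<0$ for some $\omega$.*

**Corollary 1.** *Suppose that (G1)–(G3) and (S) hold. If $g(t)=\alpha e^{-\beta t}$, then $\mathbf P$ is hidden for every $b$. Otherwise $k=k(g)$ is finite, and $\mathbf P$ is distinguishable for all sufficiently small $b$. In this case consider the forms on $\mathbb C^k$ and put*

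$$b^*=\begin{cases}1/(4k-1)&\text{if }Q_\infty\text{ takes a negative value},\\ 1/(4k)&\text{if }Q_\infty\text{ is positive definite and some }Q_\omega\text{ takes a negative value}.\end{cases}$$

*Whenever one of these alternatives holds, $\mathbf P$ is distinguishable for $b\le b^*$ and hidden for $b>b^*$.*

**Corollary 2.** *Under (G1)–(G3) and (S), $\mathbf P$ is hidden for $b>1/7$, and in particular for a linear trend. Every completely monotone kernel satisfying (G1)–(G3) satisfies (S), and for such a kernel $b>1/8$ suffices. This includes the subcritical Omori kernels $A(t+c)^{-p}$, with $A,c>0$ and $p>1$.*

The exact threshold is left open when, on $\mathbb C^{k(g)}$, the least eigenvalue of $Q_\infty$, or the minimum over $\omega$ of that of $Q_\omega$, is exactly zero. We also do not treat kernels with $S\ge0$ that violate (S).

**Example.** Let $g(t)=(1-c)(1+ct)e^{-t}$, where $0<c<1$ and $c^{-4}$ is not an integer. Then $b^*=1/(4\lceil c^{-4}\rceil)$, so every value $1/(4k)$, $k\ge2$, occurs. For $g(t)=\frac25(1+\frac34t)e^{-t}$ we have $b^*=1/7$.

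## 3. Proof of Theorem 1

Increasing $\nu$ by an integrable function gives a law that dominates $\mathbf P$, because with positive probability no extra cluster is started. Theorem 1 therefore follows from two lemmas.

**Lemma 2.** (A criterion for being hidden) *Suppose that for arbitrarily large $n$ there is a random element $Y$, defined jointly with $N$ on $[0,n]$, with the following properties. Given $Y$, the process has a positive density $F_Y$ with respect to $\Pi_{\mu_Y}$, where $0<\mu_Y\le C_0\ell$. The increments $\mathcal E(t,N)=\ln F_Y(N+\delta_t)-\ln F_Y(N)$ satisfy*

$$\mathbf E\int_0^n\mathcal E(t,N)^2\ell(t)dt+\mathbf E\int_0^n\mathcal E(t,N-\delta_t)^2N(dt)\le C_0, \tag{7}$$

*where $C_0$ does not depend on $n$. Then $\mathbf P$ is hidden.*

**Lemma 3.** (Existence of the auxiliary variable) *Under the assumptions of Theorem 1, the hypothesis of Lemma 2 holds after $\nu$ is suitably increased on a bounded interval.*

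Decompositions of Gibbs measures into nearly independent components appear, for example, in [1]. Step 4 below is a Hubbard–Stratonovich transformation.

### Proof of Lemma 2

Wu's inequality [13] states that a positive probability density $F$ with respect to $\Pi_\mu$ satisfies

$$\int F\ln F\,d\Pi_\mu\le\iint\Big(F_t\ln\frac{F_t}F-F_t+F\Big)\mu(t)\,dt\,d\Pi_\mu,\qquad F_t(N)=F(N+\delta_t).$$

The expression in brackets is at most $\frac12(F+F_t)\ln^2(F_t/F)$. Apply this given $Y$, and use Mecke's formula [9] for the part with the factor $F_t$. By (7) and convexity, the relative entropy of $\mathbf P$ on $[0,n]$ with respect to $\mathbf E\,\Pi_{\mu_Y}$ is bounded in $n$.

The measures with density at most $C_0\ell$ form a vaguely compact set. Along a subsequence, the mixtures therefore converge weakly to a mixture $\mathbf P^*$ of the same kind on $[0,\infty)$. Relative entropy is jointly lower semicontinuous, so that of $\mathbf P$ with respect to $\mathbf P^*$ is finite. Hence $\mathbf P\ll\mathbf P^*$. ∎

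### Proof of Lemma 3

Put $k'=k$ in case (i), $k'=k+1$ in case (ii), and $d=2k'$. In both cases $Q_\infty$ is positive definite on $\mathbb C^{k'-1}$. Fix an integer $K\ge5(d+1+2/b)$.

We shall choose, in this order, a small $\theta$, a large $C_1$, a small $\eta$, a small $\varepsilon$ and a large $\ell_0$. Constants do not depend on $n$ or $\ell_0$. In an exponent $C\varepsilon$, the constant depends only on $K$.

**Step 1. Preparation.** Replace $\nu$ by

$$\lambda_c(t)+a\max(t,1)^b+\ell_0\Big(1-\int_0^tg\Big)(1-t/t_0)_+ .$$

Without its last factor, the last term would add the constant $\ell_0$ to $\ell$. The derivative of $(1-\int_0^tg)\min(t/t_0,1)$ tends to zero uniformly as $t_0\to\infty$. Taking $t_0$ large in terms of $\ell_0$, we thus have on all of $[0,\infty)$

$$\nu\asymp\ell\asymp\ell_0+t^b,\qquad|\ell'|\le C .$$

Let $n$ be a multiple of $\theta$. Divide $[0,n]$ into blocks $B$ of length $\theta$, and the blocks into cells $I$ with $|I|\asymp\ell_I^{\varepsilon-1}$. Here $t_I$ is the left endpoint of $I$ and $\ell_I=\ell(t_I)$; the number $\ell_B$ is defined similarly. Put $L_I=\ell_I|I|/\alpha\asymp\ell_I^\varepsilon$ and $x=\lambda-\ell$. For $0\le u\le1$ and $0\le i\le K$ define

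$$Z_I(u)=\frac{x(t_I+u|I|)}{\ell_I},\qquad c_{I,i}=\frac{(\rho^{(i)}*x)(t_I)}{\ell_I},$$

and define $v_{I,p}$ by the expansion

$$\ln\int_0^1e^{rZ_I(u)}du=\sum_{p\ge1}v_{I,p}\,r^p .$$

We often omit the index $I$. Let $z_I=\ell_I^{-1}\sup_{s\le t_I+|I|}|x(s)|$, and let $o_I$ be the oscillation of $Z_I$. The quantities $v_1$ and $c=(c_0,\dots,c_K)$ are linear in $x$ and are $O(z_I)$. For $p\ge2$, $v_p$ is a homogeneous polynomial functional of $Z-v_1$ of degree $p$, and $|v_p|\le C_po_I^p$.

Two expressions attached to $I$ are related by $\approx$ if, up to a term free of $N$, they differ by $O(\ell_I^{-K/5})$ whenever $z_I\le\ell_I^{-1/4}$.

We build $Y$ by successive *tilts*. Given a law $\pi$ not depending on $N$ and a pairing $A(y,N)$, we draw a new component of $Y$ with density $e^{A(y,N)}/\int e^{A(\cdot,N)}d\pi$ with respect to $\pi$. This adds $A$ to the joint log density and subtracts the *transform* $\ln\int e^Ad\pi$. A term is called *linear* if it has the form $C(Y)+\int\phi_Y\,dN$. If all terms were linear, $N$ would be Poisson given $Y$.

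**Step 2. The likelihood as a sum over cells.** The log density of $N$ with respect to $\Pi_1$ is $H=\int\ln\lambda\,dN-\int\lambda\,dt+n$. At each point of $N$ the intensity jumps by $\alpha$. Between the points, (2) gives

$$\lambda'=\ell'-\alpha\ell-\beta x+\rho*x. \tag{8}$$

The function $\Xi=\ln\Gamma(\lambda/\alpha)-(\lambda/\alpha)\ln(\ell/\alpha)$ jumps by $\ln(\lambda/\ell)$ at each point. Writing $\Xi(n)-\Xi(0)$ as the sum of its jumps and the integral of its derivative, we get

$$H=\text{const}+\int\phi_0\,dN+\Xi(n)+\sum_IH_I,\qquad H_I=-\frac1\alpha\int_I\lambda'\Big(\frac{\Gamma'}\Gamma\Big(\frac\lambda\alpha\Big)-\ln\frac\ell\alpha\Big)dt,$$

where $\phi_0=\ln\ell+O(1)$ is deterministic. Draw $Y^0$ from the gamma law with shape $\lambda(n)/\alpha$ and rate $\ell(n)/\alpha$. This replaces $\Xi(n)$ by the linear term $\alpha^{-1}\lambda(n)\ln Y^0$.

By a *monomial* we mean an expression

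$$c^\gamma\int_{[0,1]^j}\chi(u_1,\dots,u_j)\prod_{i\le j}Z(u_i)^{p_i}\,du,\qquad p_i\ge1,$$

where $\gamma$ is a multi-index. Its degree is $|\gamma|+\sum p_i$ and its size is $\|\chi\|_\infty$. Products of monomials are monomials. For $t=t_I+u|I|$, Taylor's formula gives

$$\frac{(\rho*x)(t)}{\ell_I}=\sum_{i\le K}c_i\frac{(u|I|)^i}{i!}+|I|\int_0^u\rho\big(|I|(u-u')\big)Z(u')du'+O(|I|^{K+1}z_I).$$

As an analytic function of $Z$ in $|Z|\le\frac12$, the bracket in $H_I$ equals $\ln(1+Z)+O(1/\ell_I)$. Together with (8), this yields

$$H_I\approx L\int_0^1\big(f(Z)-c_0\ln(1+Z)\big)du+R_I. \tag{9}$$

Here $R_I$ is a sum of boundedly many monomials of degrees $1,\dots,K$ and sizes $O(L^2/\ell_I)$.

**Step 3. The higher-order terms.** Let $\xi_1,\dots,\xi_K,\zeta_0,\dots,\zeta_K$ be uniform on $[-1,1]$ and $U_1,\dots,U_K$ uniform on $[0,1]$, all independent. Put $A=\sum\xi_iZ(U_i)+\zeta\cdot c$ and $\mathcal L=Ee^A$.

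By linear algebra there are polynomials $\pi_p$, $0\le p\le K$, with $E[\pi_p(\xi_1)e^{\xi_1z}]=z^p+O(z^{K+1})$. A monomial of degree at most $K$ therefore equals $E[\Phi e^A]+O(z_I^{K+1})$, where

$$\Phi=\chi(U_1,\dots,U_j)\prod_i\pi_{p_i}(\xi_i)\prod_i\pi_{\gamma_i}(\zeta_i)$$

and unused exponents are zero. Apply this to the expansion of $\mathcal L(e^{R_I}-1)$ up to degree $K$. For large $\ell_0$ the resulting $\Phi$ satisfies $|\Phi|\le\frac12$ and $E\Phi=0$.

Draw $Y_I^1$ by tilting the law with density $1+\Phi$, with pairing $A$. Its transform is $\approx\ln\mathcal L+R_I$. So this tilt replaces $R_I$ in (9) by $-\ln\mathcal L$, and adds a linear term.

The remaining expression involves $Z$ only through its moments, which are polynomials in the $v_p$. Explicitly, for a polynomial $h$,

$$\int_0^1h(Z)du=\Big[\exp\Big(\sum_pv_p\partial^p\Big)h\Big](0). \tag{10}$$

Call a polynomial in $v_1,\dots,v_K,c$ *negligible* if it has degree at most $K$ and coefficients $O(L)$, and if in each term the indices of the factors $v_p$ with $p\ge2$ add up to at least $d$. Put $\mathbf v=(v_1,\dots,v_{d-1},c)$. By (10), what remains of (9) is

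$$\approx L\sum_{p<d}m_pv_p+L\,q(\mathbf v)+P_I(\mathbf v)+\text{negligible}, \tag{11}$$

where

$$q(\mathbf v)=\frac12\sum_{p,p'<d}m_{p+p'}v_pv_{p'}-c_0\sum_{p<d}e_pv_p .$$

The polynomial $P_I$ has coefficients $O(1)$ in degrees 1 and 2, and $O(L)$ in degrees $3,\dots,K$.

The coefficients of $P_I(\mathbf w/\sqrt{2\eta L})$ tend to zero as $\ell_0\to\infty$. The product Gauss–Hermite rule with $K+1$ nodes in each coordinate has positive weights and standard normal moments up to order $K$. Any small change of these moments is obtained by a small change of the weights. Hence there is a law, supported in a ball of radius $C\sqrt L$, whose transform for the pairing $y\cdot\mathbf v$ is

$$\approx\eta L|\mathbf v|^2+P_I(\mathbf v).$$

Draw $Y_I^2$ by tilting this law.

**Step 4. The quadratic terms.** Put $u_B=\sum_{I\subset B}|I|\sqrt{\ell_I}\,v_{I,k}$ and

$$G=\sum_IL_I\Big(q(\mathbf v)-\eta|\mathbf v|^2+\eta\int_0^1(Z-v_1)^2du+C_1\sum_{k'\le p<d}v_p^2\Big)+C_1\sum_B(u_B-\mathbf Eu_B)^2. \tag{12}$$

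In case (i) the sum over $B$ is omitted, here and below. Regard $G$ as a function of free variables $x\in L^2[0,n]$ and $v_{I,p}\in\mathbb R$, $2\le p<d$. We claim that its quadratic part is nonnegative.

On each cell put $X=x/\sqrt{\ell_I}$ and $V_p=\sqrt{\ell_I}\,v_{I,p}$. Thus $V_1$ is the cellwise average of $X$. The step function $\sqrt{\ell_I}\,c_{I,i}$ differs from $\rho^{(i)}*V_1$ by $o(1)\|X\|$ in $L^2[0,n]$, as $\ell_0\to\infty$. This follows from Schur's test. Indeed, $\rho^{(i)}$ is integrable and of bounded variation, and the cells shrink. Also $\ell(s)/\ell(t)$ is bounded for $s\le t$ and tends to 1 uniformly for bounded $t-s$.

Consequently $2\alpha$ times the quadratic part of $G$ equals

$$\Big\{\mathcal Q(V)+2C_1\sum_{p\ge k'}\|V_p\|^2+2\alpha C_1\sum_Bu_B^2\Big\}+2\eta\|X-V_1\|^2+O(\eta)\|V\|^2+o(1)\big(\|X\|^2+\|V\|^2\big),$$

where, by Plancherel's theorem, $\mathcal Q(V)=\frac1{2\pi}\int Q_\omega\big(\overline{\hat V(\omega)}\big)d\omega$.

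We check that the braces are at least a positive multiple of $\|V\|^2$. In case (i), $\mathcal Q$ is bounded, and it is coercive in $V_1,\dots,V_{k-1}$ by compactness of $\mathbb R\cup\{\infty\}$. So a large $C_1$ suffices.

In case (ii) there are $\Omega$ and $C'$ such that $Q_\omega(v)+C'\mathbf 1_{|\omega|\le\Omega}|v_k|^2$ is uniformly positive definite on $\mathbb C^k$. A function with frequencies in $[-\Omega,\Omega]$ differs from its blockwise average by at most $\Omega\theta$ times its norm. By duality, the part of $V_k$ with these frequencies has norm at most

$$\Big(\theta^{-1}\sum_Bu_B^2\Big)^{1/2}+\Omega\theta\|V_k\| .$$

A small $\theta$ and then a large $C_1$ give coercivity in $V_1,\dots,V_k$. Increasing $C_1$ gives it in all the variables.

Since $\|X\|^2=\|V_1\|^2+\|X-V_1\|^2$, the claim follows for small $\eta$ and large $\ell_0$.

Thus $G$ is, up to a constant, the transform of a Gaussian linear functional of the free variables. Draw $Y^3$ by tilting its law. Up to a term free of $N$, the pairing is

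$$\int\phi_3\,dN+\sum_I\sum_{2\le p<d}Y^3_{I,p}v_{I,p},$$

where $\phi_3(t)$ is a continuous version of the functional evaluated at $x=g(\cdot-t)$.

**Step 5. The terms linear in $v_2,\dots,v_{d-1}$.** Since $\int(Z-v_1)^2=2v_2$, the nonlinear part of the joint log density now consists of

$$\sum_I\sum_{2\le p<d}s_{I,p}v_{I,p},\qquad s_{I,p}=L_I(m_p-2\eta\mathbf 1_{p=2})+Y^2_{I,p}+Y^3_{I,p},$$

together with negligible polynomials, the errors in $\approx$, and $-C_1\sum_B(u_B-\mathbf Eu_B)^2$.

A nonnegative polynomial $\sum_{2\le p<d}a_pr^p$ has the form $|\sum_{1\le p<k'}y_pr^p|^2$. Since $Q_\infty$ is positive definite on $\mathbb C^{k'-1}$, duality shows that $\mathbf m=(m_p)_{2\le p<d}$ is interior to the convex cone generated by the vectors $(r^p)_{2\le p<d}$, $r\in\mathbb R$. Hence $m_p=\sum_i\varpi_ir_i^p$, with finitely many positive weights and at least $d-2$ distinct nonzero nodes.

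Repeat each node $\lfloor L\varpi_i\rfloor$ times, and adjust $d-2$ of the nodes by the implicit function theorem. The Jacobian is of Vandermonde type. We obtain $\eta_1>0$ with the following property. If $L$ is large and $|s_I/L-\mathbf m|\le\eta_1$, there is a list of $O(L)$ bounded numbers $r_i$, depending continuously on $s_I$, such that

$$\sum_ir_i^p=s_{I,p}\qquad(2\le p<d).$$

We require $\eta<\eta_1/4$. If $|s_I/L-\mathbf m|>\eta_1$, we take the empty list.

Draw $Y_I^4$ by tilting independent uniform variables $U_i$, with the linear pairing $\sum_ir_i(Z(U_i)-v_1)$. For a nonempty list, the definition of $v_p$ shows that the transform is

$$\approx\sum_{2\le p<d}s_{I,p}v_p+\text{negligible}.$$

Let $Y$ consist of all the variables drawn. Given $Y$, the log density of $N$ is

$$C(Y)+\int\phi\,dN+\sum_I(E_I+E_I')-C_1\sum_B(u_B-\mathbf Eu_B)^2. \tag{13}$$

Here $\phi$ depends only on $Y$, $E_I$ is negligible, and $E_I'$ collects the errors. Given $Y$, neither $E_I$ nor $E_I'$ depends on points after $I$. We have $E_I'=O(\ell_I^{-K/5})$ if $z_I\le\ell_I^{-1/4}$ and the list is nonempty. In all cases $|E_I'|$ is bounded by a fixed polynomial in $\ell_I$, $z_I$ and the $|Y^3_{I,p}|$. For this last bound, use $\lambda\ge\nu\asymp\ell$ and the bounded supports of $Y^1,Y^2,Y^4$.

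**Step 6. The increments.** Define

$$w_I(t)=\operatorname{osc}_Ig(\cdot-t)+|I|\sup_{s\in I}\Big(g+\sum_{i\le K}|\rho^{(i)}*g|\Big)(s-t),\qquad w_B=\sum_{I\subset B}w_I .$$

Adding a point at $t$ changes $Z_I-v_{I,1}$ by at most $w_I(t)/\ell_I$. It changes $Z_I$ and $c_I$ by at most $Cw_I(t)/L_I$. The weights vanish for cells before $t$. By integrability and bounded variation,

$$\int w_I\,dt\le C|I|,\qquad\sum_{B'}\sup_{t\in B}w_{B'}(t)\le C. \tag{14}$$

Let $\Theta\ge1$ be the least number such that $|\ln Y^0|\le\Theta\ell(n)^{-1/4}$ and, for all cells,

$$z_I\le\Theta\ell_I^{\varepsilon-1/2},\qquad o_I\le\Theta\ell_I^{2\varepsilon-1},\qquad|Y^3_{I,p}|\le\Theta L_I^{3/4},\qquad\sup_I|\phi_3|\le\Theta\ell_I^{-1/4}.$$

Every moment of $\Theta$ is bounded in $n$. This follows from a union bound, since $\sum_I\ell_I^{-p}\le C$ for large $p$, and from the following estimates.

- By Lemma 1, $x(t_I)/\sqrt{\ell_I}$ and $\ell_Io_I/L_I$ have bounded moments. Hence so does $\sqrt{\ell(n)}\ln Y^0$.
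- Given $N$, the variable $Y^3_{I,p}$ is normal with variance $O(L_I)$. Its mean is $\partial G/\partial v_{I,p}$, which has bounded moments.
- Given $N$, the mean of $\phi_3(t)$ is bounded by $C\sum_I(z_I+z_I^d)w_I(t)$. Its variance is $O(1/\ell(t))$, and the variance of its increments is $O(|t-t'|/\ell(t))$ for $|t-t'|\le1$. Kolmogorov's criterion controls its supremum over a cell.

The bounds on $z_I$ and $o_I$ persist, up to a constant, when one point is added or removed. If $z_I>\ell_I^{-1/4}$ or the list is empty, then $\Theta\ge C^{-1}\ell_I^{\varepsilon/4}$. So $|E_I'|\le C\Theta^C\ell_I^{-K/5}$ in all cases. By the choice of $K$, adding or removing a point at $t$ changes $\sum_IE_I'$ by at most $C\Theta^C\ell(t)^{-d}$.

The same operation changes $E_I$ by at most $C\Theta^C\ell_I^{-d+C\varepsilon}w_I(t)$. By (14), it changes $\sum_IE_I$ by at most $C\Theta^C\ell(t)^{-d+C\varepsilon}$.

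In case (ii), adding points $t_1,\dots,t_j$ changes $u_B$ by at most

$$C(j\Theta)^k\,\ell_B^{-k-1/2+C\varepsilon}\sum_iw_B(t_i), \tag{15}$$

and likewise for removing a point. Lemma 1 then gives $\|u_B-\mathbf Eu_B\|_2\le C\ell_B^{-k+C\varepsilon}$. The $L^4$ norm is at most $C\ell_B^{-k+1/2+C\varepsilon}$, so by interpolation the first bound also holds in $L^{2+\varepsilon}$. By (14), (15) and Hölder's inequality, the largest change in the last sum of (13) caused by one point of $B$ has $L^{2+\varepsilon/2}$ norm at most $C\ell_B^{-2k-1/2+C\varepsilon}$.

Finally, apart from $\phi_0$ and the terms from $Y^0$ and $Y^3$, each cell contributes $O(w_I(t))$ to $\phi(t)$. Thus

$$\phi\le\ln\ell+C+C\Theta\ell^{-1/4}.$$

Put $\mu_Y=\min(e^\phi,C_0\ell)$ with $C_0$ large. Then

$$0\le\phi-\ln\mu_Y\le(C\Theta\ell^{-1/4}-1)_+\le C\Theta^{4d}\ell^{-d}.$$

Let $\varrho=2k$ in case (i) and $\varrho=2k+\frac12$ in case (ii). We have shown that the supremum over $t\in B$ of either increment in (7) has $L^{2+\varepsilon/2}$ norm at most $C\ell_B^{-\varrho+C\varepsilon}$. All moments of $N(B)/\ell_B$ are bounded. By Hölder's inequality, the left side of (7) is at most

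$$C\sum_B\ell_B^{1-2\varrho+C\varepsilon}.$$

Since $b(2\varrho-1)>1$, this is bounded in $n$ when $\varepsilon$ is small. ∎

## 4. Proof of Theorem 2

We return to the background in (1). Fix a large $\Delta$ and then a small $\delta$. Let $B_j=[j\Delta,(j+1)\Delta)$ and $\ell_j=\ell(j\Delta)$. Divide $B_j$ into $\lceil\Delta\ell_j/\delta\rceil$ cells of equal length $h$. Let $I^-$ and $I^+$ be the first and last subintervals of length $\delta h$ of a cell $I$. For $p\ge1$ put

$$T_{I,p}=p!\,(\alpha\delta h)^{-p}(-1)^{N(I^+)}\mathbf 1\{N(I^-\cup I^+)=p\}.$$

Under $\Pi_\mu$, with $\mu_\pm=\int_{I^\pm}\mu$, its mean is

$$e^{-\mu_--\mu_+}\Big(\frac{\mu_--\mu_+}{\alpha\delta h}\Big)^p. \tag{16}$$

To describe its moments under $\mathbf P$, define

$$F(u)=f(u)-\alpha u,\qquad J(u)=uf'(u)-2\alpha u,\qquad W_u=\alpha^{-1}\big(F(u)\psi-\ln(1+u)\,\psi'\big),$$

$$\mathcal K(r;u,u')=uW_{u'}'(r)+J(u)W_{u'}(r)+\alpha\int_0^\infty W_u(s)W_{u'}(s+r)ds .$$

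**Lemma 4.** (Moments of the local statistics) *Suppose that (G1)–(G3) hold, and fix $p,q\ge1$. Let $j$ be large in terms of $\delta$, and let $I,I'$ be cells of $B_j$ with $r=t_{I'}-t_I>0$. Then, with constants independent of $\delta$,*

$$\mathbf ET_{I,p}=\frac{\ell_jh}\alpha\big(F^{(p)}(0)+O(\delta)\big),$$

$$\operatorname{Cov}(T_{I,p},T_{I',q})=\frac{\ell_jh^2}\alpha\big(\partial_u^p\partial_{u'}^q\mathcal K(r;0,0)+O(\sqrt\delta)\big).$$

**Lemma 5.** (A weighted test) *Let $X_j$ be real square integrable statistics of $N$ on $B_j$, and let $\gamma\ge0$ with $2\gamma b\le1$. Suppose that for all large $j$:*

*(a) under every $\Pi_\mu$, $EX_j\ge0$ and $\operatorname{Var}X_j\le C(1+EX_j)$;*

*(b) under $\mathbf P$, $\mathbf EX_j\le-c\,\ell_j^{-\gamma}$, where $c>0$;*

*(c) under $\mathbf P$, $\|X_j(N+\mathcal C)-X_j(N)\|_2\le C\ell_j^{-1/2}\mathcal C(B_j)^2$ for every finite configuration $\mathcal C$.*

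*Then $\mathbf P$ is distinguishable.*

### Proof of Lemma 4

Write $(\psi\star\zeta)(s)=\int\psi(t-s)\zeta(t)dt$. For compactly supported $\varphi$ with $-1\le\varphi\le0$, the cluster representation gives

$$\mathbf E\prod_{t\in N}(1+\varphi(t))=\exp\int\nu\xi,\qquad 1+\xi=(1+\varphi)e^{g\star\xi}.$$

With $\zeta=\xi-g\star\xi$, this becomes

$$\ln\mathbf E\prod_{t\in N}(1+\varphi(t))=\int\ell\zeta,\qquad\zeta=\varphi e^w+e^w-1-w,\qquad w=\psi\star\zeta. \tag{17}$$

For complex $\varphi$ with small $L^1$ norm, the equation for $\zeta$ is a contraction on a small ball of $L^1$, so its solution is analytic in $\varphi$. Take

$$\varphi=\varphi_{I,u}=-\mathbf 1_{I^-\cup I^+}+\frac u{\alpha\delta h}(\mathbf 1_{I^-}-\mathbf 1_{I^+}).$$

Then $T_{I,p}$ is the $p$-th derivative of the product in (17) at $u=0$. By analytic continuation we may compute its moments from $\exp\int\ell\zeta$, for $u$ in a small fixed disc. The same holds for two cells.

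Write $I=[t,t+h)$. To treat one and two cells together, consider

$$\zeta=\varphi_{I,u}e^{y+w}+e^y(e^w-1)-w,\qquad w=\psi\star\zeta, \tag{18}$$

with $\zeta=0$ after $I$. Here $y=\vartheta y_0$, the number $\vartheta$ is small and complex, and $y_0,y_0',y_0''$ are bounded. This is again a contraction. Below we take $j$ so large that errors tending to zero with $j$ are $O(\delta)$.

On $I$ we have $w(s)=\alpha\int_s^{t+h}\zeta+O(h)$, and therefore $\psi'\star\zeta=-(\beta-\alpha)w+O(h)$. Since $w'=-\alpha\zeta-\psi'\star\zeta$, it follows that

$$(e^{-w})'=\alpha\varphi_{I,u}e^y+\alpha e^y(1-e^{-w})-\beta we^{-w}+O(h),\qquad w(t+h)=0 .$$

Put $\tilde u=ue^{y(t)}$. Integrating from the right gives $e^{-w}=1+\tilde u+O(h)$ between $I^-$ and $I^+$. Integrating over all of $I$ then gives

$$w(t)=h\big(-\tilde uy'(t)-\alpha e^{y(t)}\tilde u+\beta(1+\tilde u)\ln(1+\tilde u)+O(\delta)\big).$$

Let $M_0=\int_I\zeta$ and $M_1=\int_I(s-t)\zeta(s)ds$. We have $\alpha M_1=\int_Iw+O(h^2)$ and $w(t)=\alpha M_0+\psi'(0)M_1+O(h^2)$. Hence

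$$M_1=-\frac h\alpha\big(\ln(1+\tilde u)+O(\delta)\big),\qquad M_0=\frac h\alpha\big(f(\tilde u)-\alpha e^{y(t)}\tilde u-\tilde uy'(t)+O(\delta)\big).$$

For $s<t$, with the error measured in both $L^1$ and $L^\infty$,

$$w(s)=M_0\psi(t-s)+M_1\psi'(t-s)+O(h^2)+\psi\star(\zeta\mathbf 1_{[0,t)})(s).$$

On this range $\zeta=(e^y-1)(e^w-1)+O(w^2)$. Since $y$ and $w$ are small, the last term can be absorbed, and we get in the same norms

$$w(s)=h\big(W_u(t-s)+O(\delta+|\vartheta|)\big). \tag{19}$$

For $\vartheta=0$, differentiating $w=\psi\star\zeta$ shows that (19) also holds for the first two derivatives.

Now add the contributions of $I$ and $[0,t)$. Use the Lipschitz property of $\ell$ on $I$, and dominated convergence on $[0,t)$. This gives

$$\frac\alpha{\ell_jh}\int\ell\zeta=F(u)-uy'(t)+J(u)y(t)+\alpha\int_0^ty(s)W_u(t-s)ds+O(\delta+|\vartheta|^2). \tag{20}$$

Since $\ell_jh\le\delta$, the case $\vartheta=0$ and Cauchy's estimates in $u$ give the formula for the mean.

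For two cells, let $(\zeta^*,w^*)$ solve (17) for $\varphi_{I',u'}$. The solution for $\varphi_{I,u}+\varphi_{I',u'}$ is $\zeta^*+\zeta$, where $\zeta$ solves (18) with $y=w^*$. Take $y_0=w^*/h$, which is admissible by (19), and apply Cauchy's estimate to (20) on $|\vartheta|=\sqrt\delta$. The values of $\int\ell\zeta$ at $\vartheta=h$ and at $\vartheta=0$ then differ by

$$\frac{\ell_jh^2}\alpha\big(\mathcal K(r;u,u')+O(\sqrt\delta)\big).$$

This is the logarithm of the ratio of the joint generating function to the product of the separate ones. Each separate one is $1+O(\delta)$. Cauchy's estimates in $u$ and $u'$ give the covariance. ∎

### Proof of Lemma 5

Summing over the large $j$ with $B_j\subset[0,n]$, put

$$\Sigma_n=\sum_j\ell_j^{-\gamma}X_j,\qquad D_n=\sum_j\ell_j^{-2\gamma},\qquad A_n=\{\Sigma_n\le-cD_n/2\}.$$

Then $D_n\to\infty$, and $D_n\asymp\ln n$ when $2\gamma b=1$.

Under $\Pi_\mu$ the blocks are independent. So $\Sigma_n$ has some mean $M\ge0$ and variance at most $C(D_n+M)$. Chebyshev's inequality gives $\Pi_\mu(A_n)\le C/D_n$, uniformly in $\mu$.

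Under $\mathbf P$ the mean is at most $-cD_n$. By (c), Minkowski's inequality and Lemma 1, the variance is at most $CD_n$. Hence $\mathbf P(A_n)\ge1-C/D_n$. ∎

### Completion of the proof

For $v\in\mathbb C^k$ put $T_I=\sum v_pT_{I,p}$ and $U_I=\sum v_p\bar v_qT_{I,p+q}$. Then $U_I$ is real, $|T_I|\le C\ell_j^k$ and $|U_I|\le C\ell_j^{2k}$. By (16), under every Poisson law,

$$EU_I\ge|ET_I|^2. \tag{21}$$

*Case (i).* Choose $v$ with $Q_\infty(v)<0$, and let $X_j=\ell_j^{-2k-1/2}\sum_{I\subset B_j}U_I$. Conditions (a) and (c) follow from (21) and the bound on $U_I$. By Lemma 4,

$$\mathbf E\sum_IU_I=\alpha^{-1}\Delta\ell_j\big(Q_\infty(v)+O(\delta)\big).$$

So (b) holds with $\gamma=2k-\frac12$.

*Case (ii).* By continuity, we may assume that $Q_\omega$ takes a negative value at a finite $\omega\ne0$. Put

$$S_j=\sum_{I\subset B_j}e^{-i\omega t_I}(T_I-\mathbf ET_I),\qquad X_j=\ell_j^{-2k-1}\Big(|S_j|^2+\sum_{I\subset B_j}(U_I-|T_I|^2)\Big),$$

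where the centering is under $\mathbf P$.

Under $\Pi_\mu$, independence and (21) give $EX_j\ge\ell_j^{-2k-1}|ES_j|^2$. The centered second and fourth moments of $S_j$ are $O(\ell_j^{2k+1})$ and $O(\ell_j^{4k+2})$, and (a) follows. Under $\mathbf P$, Lemma 1 gives $\|S_j\|_2\le C\ell_j^{k+1/2}$, and (c) follows.

It remains to choose $v$. For a function $\Phi(u)$ write $[\Phi]=\sum_{p=1}^kv_p\Phi^{(p)}(0)$. Put $W=[W_u]$, $D=\hat W(\omega)$ and $e(v)=\sum e_pv_p=[\ln(1+u)]$.

By Lemma 4, $\alpha\ell_j^{2k}\mathbf EX_j/\Delta$ is a Riemann sum, up to an error $O(\sqrt\delta)$. As $j\to\infty$, then $\delta\to0$, and then $\Delta\to\infty$, it approaches

$$Q_\infty(v)+\alpha|D|^2+2\operatorname{Re}\Big(\overline{[J]}D+\bar v_1\big(i\omega D-W(0)\big)\Big). \tag{22}$$

The first term comes from the diagonal, and the others from the Fourier transform of $\mathcal K$.

Let $\tilde v=(v_1-D,v_2,\dots,v_k)$. The definitions of $W$ and $f$ give

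$$W(0)=[F]+(\beta-\alpha)e(v),\qquad[J]+[f']=W(0)+(\beta-\alpha)v_1,$$

$$e(\tilde v)=e(v)-D=-\alpha^{-1}\hat\psi(\omega)\big([F]-i\omega e(v)\big). \tag{23}$$

Since $\hat\rho=i\omega+\beta-\alpha-\alpha/\hat\psi$ and $m_2=2\beta-\alpha$, we have

$$\hat\rho(\omega)e(\tilde v)=W(0)-(i\omega+\beta-\alpha)D,$$

$$Q_\infty(\tilde v)=Q_\infty(v)-2\operatorname{Re}(\bar D[f'])+(2\beta-\alpha)|D|^2 .$$

Substitution in (3) shows that (22) equals $Q_\omega(\tilde v)$.

By (23), $v\mapsto\tilde v$ is a bijection, because $\omega\hat\psi(\omega)\ne0$. So $v$ can be chosen to make (22) negative. For large $\Delta$ and small $\delta$, condition (b) holds with $\gamma=2k$.

*Case (iii).* Let $\chi_j(t)=e^{-i\omega t}\mathbf 1_{B_j}(t)$ and

$$X_j=\ell_j^{-1}\Big(\Big|\int\chi_j\,(dN-\ell\,dt)\Big|^2-N(B_j)\Big).$$

The integral equals the martingale integral $\int(\chi_j+\psi\star\chi_j)(dN-\lambda\,dt)$. By the isometry and Plancherel's theorem, $\mathbf EX_j/\Delta$ approaches $S(\omega)/(1-S(\omega))<0$ as $j\to\infty$ and then $\Delta\to\infty$. So (b) holds with $\gamma=0$, and (c) holds as before.

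Under $\Pi_\mu$ we have $EX_j=\ell_j^{-1}|\int\chi_j(\mu-\ell)|^2$, and (a) holds provided that $\int_{B_j}\mu\le3\Delta\ell_j$. To remove this proviso, use only the blocks in $[n/2,n]$, and intersect $A_n$ with the event that $N(B_j)\le2\Delta\ell_j$ for all of them. By the moment bounds of Lemma 1, this event has $\mathbf P$-probability tending to 1. If the proviso fails for one of these blocks, its $\Pi_\mu$-probability is $O(n^{-b})$. This proves Theorem 2. ∎

## 5. Proofs of the corollaries and the example

### Proof of Corollary 1

By (2), $\hat\rho\equiv0$ exactly when $g=\alpha e^{-\beta t}$. In that case $\beta>\alpha$, so (4) is positive definite for every $k$, and Theorem 1 applies for every $b$.

Otherwise choose $\omega$ with $\hat\rho(\omega)\ne0$. Let $P_j$ be the average of the first $j$ Laguerre polynomials. Then $P_j(0)=1$ and

$$\int_0^\infty P_j^2e^{-r}dr=\int_0^\infty rP_j^2e^{-r}dr=1/j .$$

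At $P=1+zP_j$, the form (4) therefore tends to $2\beta-\alpha-2\operatorname{Re}\big(\hat\rho(\omega)(1+\bar z)\big)$ as $j\to\infty$. This is negative for suitable $z$. Hence $k(g)$ is finite, and Theorem 2(ii) applies for small $b$. The statement about $b^*$ is Theorems 1 and 2 with $k=k(g)$. ∎

### Proof of Corollary 2

The first statement is Theorem 1(i) with $k=2$.

If $g(t)=\int e^{-rt}\pi(dr)$ with $\pi\ge0$, the Cauchy–Schwarz inequality gives

$$|\hat g|^2\le\Big(\int g\Big)\operatorname{Re}\hat g,\qquad\alpha^2\le\Big(\int g\Big)\alpha\beta .$$

The first inequality yields $S\ge\operatorname{Re}\hat g=\int r(r^2+\omega^2)^{-1}\pi(dr)$, which implies (S). The second yields $\beta>\alpha$, so $Q_\infty$ is positive definite by (4). Theorem 1(ii) applies with $k=2$. ∎

### Verification of the example

For $g=\alpha(1+ct)e^{-t}$ we have $\beta=1-c$ and $\hat\rho=-c^2/(1+c+i\omega)$. Since $\operatorname{Re}\hat\rho<0$, condition (S) holds when $\alpha<2\beta$.

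Let $\alpha=\beta$, and let $y_0,\dots,y_{k-1}$ be the Laguerre coefficients of $P$. Then (4) equals

$$\alpha\sum_i|y_i|^2-2\operatorname{Re}\Big(\hat\rho\,y_0\sum_i\bar y_i\Big).$$

Its minimum over $y_1,\dots,y_{k-1}$ is

$$|y_0|^2\,\frac{1+\alpha^2\omega^2-kc^4}{\alpha\,|1+c+i\omega|^2}.$$

This gives $k(g)=\lceil c^{-4}\rceil$ and the second alternative of Corollary 1.

For $\alpha=\frac25$ and $c=\frac34$ we have $\alpha<2\beta$ and $m_4=8\beta-6\alpha<0$. So $k(g)=2$ and the first alternative holds.
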